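\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Vote Validation:\\ Nearly Every Threshold at the Test-Set Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an ensemble that applies an arbitrary learning algorithm to all bags of $n$ examples and takes a vote, we show how to estimate the out-of-sample error rate of the vote from those same examples. Averaged over voting thresholds, the mean squared error is $O(\ln^7 n/n)$, within logarithmic factors of a fresh test set of size $n$. The out-of-bag estimate has worst-case mean squared error of order $1/\sqrt n$. Screening the members on their own bags and keeping a fraction $\sigma$ of them multiplies our bound by $1+\ln\frac1\sigma$. On a finite example space we also obtain the test-set rate for ensembles with any finite number of members, at a cost logarithmic in the size of the space.
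\end{abstract}

\section{Introduction}
Bagging \cite{breiman96} and random forests \cite{breiman01} train classifiers on random subsets of the data, called bags, and combine them by voting. Each member can be validated on the examples outside its bag. Bax and Kooti \cite{bk} showed that these overlapping validations also validate the Gibbs classifier, which applies one member at random. Their bound does not grow with the number of candidate members, and selecting a fraction $\sigma$ of them costs $\ln\frac1\sigma$. In this paper we validate the vote. It depends on all the data at once, so no example is independent of it.

The usual tool is the out-of-bag estimate, which scores each example by a vote of the members that did not see it. Breiman \cite{breiman01} reported evidence that it is as accurate as a test set as large as the training set. Without assumptions on the learner, this is false. A test set has mean squared error at most $\frac1{4n}$, and the out-of-bag estimate can have mean squared error of order $\frac1{\sqrt n}$.

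We show that a different estimate does have the accuracy of a test set, up to logarithms. Let $F(t)$ be the probability that more than a fraction $t$ of the members err on a new example. For every learner there is an estimate $\hat F$, computed from the training examples alone, such that for every distribution
\be E\int_0^1\big(\hat F(t)-F(t)\big)^2dt\le\frac{C\ln^7n}{n}. \label{headline}\ee
The learner may be unstable, may memorize its data, and may use any hypothesis class. Inequality \ref{headline} is for the ensemble of all bags (Theorem \ref{main}). Theorem \ref{finite} treats a realized ensemble of $B$ members, with a bound that does not depend on $B$. Averaging over thresholds cannot simply be dropped: for the ensemble of all bags, a single prescribed threshold can be impossible to validate by any method.

Section \ref{related} reviews earlier work, and Section \ref{setup} defines the problem. Section \ref{product} validates a product of one-example factors. Section \ref{tele} approximates an ensemble by a telescoping sum of such products. Sections \ref{select} and \ref{variety} prove the two theorems. Section \ref{compare} gives lower bounds, and Section \ref{discussion} discusses what remains open.

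\section{Related Work}\label{related}
Bax \cite{bax98} bounds the error rate of a voting committee by inference from bounds for its members. PAC-Bayes analyses of forests \cite{lorenzen,masegosa,wu} use out-of-bag examples to validate single members and pairs, then apply Markov's or Cantelli's inequality. These methods give upper bounds that need not converge to the error rate of the vote. The examples unseen by a group of members become exponentially scarce as the group grows.

Soloff, Barber, and Willett \cite{soloff} prove that bagging stabilizes every learner. Averaged over thresholds, deleting an example changes the vote with probability $O(1/\sqrt n)$. The classical leave-one-out argument \cite{rogers,dw} then bounds the left side of Inequality \ref{headline} by $O(1/\sqrt n)$ for the out-of-bag estimate. We know of no better published bound for any estimate. Majority rules are the standard hard case for cross-validation \cite{dw,nachum}, and our out-of-bag lower bound adapts that example.

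Gastpar et al.\ \cite{gastpar} and Feldman et al.\ \cite{feldman} ask which algorithms have error rates that can be estimated from their training data, and show that some do not. Yi \cite{yi} finds minimax rates for Good--Turing estimation with overlapping neighborhoods, a setting in which smoothing can improve on leave-one-out.

Our proofs borrow several ideas. Correcting a holdout estimate in stages goes back to speculate-correct bounds \cite{bwt}, and our balance between levels resembles multilevel Monte Carlo \cite{giles}. Differentiating an ensemble in its sampling weights is the infinitesimal jackknife \cite{wager}. The entropy argument in Appendix \ref{align} is in the style of the bound for quantum random access codes \cite{nayak}.

\section{Votes and Nearly Uniform Validation}\label{setup}
Let $Z_1,\ldots,Z_n$ be labeled examples drawn i.i.d.\ from an unknown distribution $D$ on a space $\Z$. Assume $n\ge3$ and write $L=\ln n$. Fix $0<p<1$ and let $q=1-p$. A bag includes each example independently with probability $p$. (Appendix \ref{schemes} treats the bootstrap and fixed-size splits.) The positive constants $C$ and $c$ depend only on $p$ and may change from line to line.

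A learner is any measurable, possibly randomized, map from a bag, regarded as a multiset, to a classifier and a decision to keep or discard it. For example, it may split its bag into training and validation data and keep the classifier if its validation error rate is below a fixed cutoff. Ordinary bagging keeps every classifier. An estimate may use the examples, the learner, and its own randomness, but not $D$.

Suppose example $j$ is included with probability $r_j$ instead of $p$. Given the examples, let $\sigma(\mathbf r)$ be the probability that the classifier is kept. Let $G_z(\mathbf r)$ be the probability that it is kept and errs on $z$. Both are affine in each $r_j$. We omit the argument when every $r_j=p$. For the ensemble of all bags, $\sigma$ is the selected fraction, $G_z/\sigma$ is the share of wrong votes on $z$, and the \emph{error curve} is
$$F(t)=D\{z: G_z/\sigma>t\},\qquad 0\le t\le1.$$
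The area under $F$ is the Gibbs error rate. For two labels, $F(\frac12)$ is the error rate of the majority vote, apart from ties.

Suppose $E\int_0^1(\hat F-F)^2\le\epsilon^2$. By Markov's inequality, with probability at least $1-\delta$ the integral is at most $\epsilon^2/\delta$. Then, for every $\beta$, all but a fraction $\beta$ of the thresholds have
$$|\hat F(t)-F(t)|\le\epsilon/\sqrt{\delta\beta}.$$
This is nearly uniform validation in the sense of \cite{bk}, with thresholds in place of classifiers. On the same event, integration by parts validates all 1-Lipschitz losses of the vote share simultaneously, to within $\epsilon/\sqrt\delta$. Our proofs apply equally if only errors on one label are counted, so they also give the false positive and false negative curves.

\section{Validation for a Product}\label{product}
We will estimate the Fourier coefficients of $F$, which are averages of $e^{i\omega G_z/\sigma}$. If the vote share were a sum of one-example terms, then this exponential would be a product of one-example factors. So we begin with products. Values in a finite-dimensional complex Hilbert space are allowed, for use in Section \ref{variety}. Write $\|b\|^2=\int|b(z)|^2D(dz)$.

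\begin{lemma}\label{twin}
Let $\chi_x(z)$ be a known complex function of $(x,z)$ with modulus one, and let $b$ be a known vector-valued function with $|b|\le2$. From $v$ i.i.d.\ examples, $1\le v\le n$, we can estimate
$$T=\int b(x)\prod_{j=1}^v\chi_x(Z_j)\,D(dx)$$
with mean squared error at most $C(L^4\|b\|^2/v+n^{-2})$.
\end{lemma}

To score an example $x$ that is itself in the product, we need a stand-in for its own factor. Leave-one-out uses 1, and resubstitution uses $\chi_x(x)$. We use the factor that $x$ contributes to a \emph{twin}, another example that responds to the data almost as $x$ does.

\begin{proof}
Ignoring the points where $|b|\le1/n$ changes $T$ by at most $1/n$. Divide the others into $O(L)$ classes, on each of which $|b|$ varies by a factor of at most two, and estimate each class's contribution separately. By scaling and Cauchy--Schwarz, it suffices to prove the bound $C\mu L^3/v$ when $|b|\le\one_A$ for a known set $A$ with $D(A)=\mu$.

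Let $m=\lfloor v/3\rfloor$. If $m<36L$, then the estimate zero suffices. Otherwise let $\epsilon=36L/m\le1$. Take three disjoint blocks of $m$ examples: landmarks, gauge examples, and scoring examples $X_1,\ldots,X_m$.

\emph{The estimate.} A candidate is a function $\zeta\chi_\lambda$, where $\lambda$ is a landmark in $A$ and $\zeta^n=1$. Order the candidates by landmark position. The twin $g_x$ of $x$ is the first candidate $g$ for which $|g-\chi_x|^2$ has average at most $2\epsilon$ over the gauge examples. If there is none, set $g_x=1$. Absorb the factors of all non-scoring examples into $b$, and define
$$\hat T=\frac1m\sum_{i=1}^m b(X_i)\,g_{X_i}(X_i)\prod_{j\ne i}\chi_{X_i}(X_j).$$

\emph{Good points.} Let $\phi(x,x')=\int\chi_x\overline{\chi_{x'}}\,dD$. Call $x,x'\in A$ neighbors if $|\phi(x,x')|\ge1-\epsilon/16$. Let $\beta(x)$ be the mass of the neighbors of $x$. Let $j(x)$ be the position of the first landmark that is a neighbor of $x$, or $m+1$ if there is none. Call $x\in A$ good if:
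\begin{itemize}
\item every candidate with $\|g-\chi_x\|^2\le\epsilon$ passes the gauge test;
\item every candidate with $\|g-\chi_x\|^2>4\epsilon$ fails it; and
\item $\beta(x)(j(x)-1)\le L$.
\end{itemize}
There are at most $n^2$ candidates. By Chernoff bounds, each violates one of the first two conditions with probability at most $e^{-m\epsilon/12}=n^{-3}$. The third condition fails with probability at most $e^{-L}$. So each $x$ is bad with probability at most $2/n$. By Jensen's inequality, the contribution of bad points to $\hat T-T$ has mean square at most $8\mu/n$. Condition on the non-scoring examples, and set $b=0$ at bad points for the rest of the analysis.

\emph{Pairs.} Let $\Delta_i$ be the $i$th summand of $\hat T$ minus $T$. Then $E|\Delta_i|^2\le4\mu$. Put
$$\eta(x,x')=g_x(x)\overline{\chi_{x'}(x)}-\phi(x,x').$$
Expand $\langle\Delta_1,\Delta_2\rangle$ into four terms. In each term, a scoring example that is not an evaluation point integrates to $\phi$. The four terms factor as
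\be E\langle\Delta_1,\Delta_2\rangle=\iint\langle b(x),b(x')\rangle\,\phi(x,x')^{m-2}\,\eta(x,x')\,\overline{\eta(x',x)}\,D(dx)D(dx').\label{pair}\ee
For non-neighbors, $|\phi|^{m-2}\le1/n$, so they contribute at most $4\mu/n$. By symmetry, the rest is at most the integral over good neighbors of
$$|\eta(x,x')|^2=|g_x(x)-\phi(x,x')\chi_{x'}(x)|^2.$$
Points with $j(x)=m+1$ have $\beta(x)\le L/m$, so they contribute at most $4\mu L/m$.

Now let $j(x)\le m$. The functions of two neighbors are within $\sqrt{\epsilon/8}$ in norm after multiplying one by a suitable unit constant. Since $2\sqrt{\epsilon/8}+\pi/n\le\sqrt\epsilon$, landmark $j(x)$ supplies a passing candidate for $x$ and for every good neighbor $x'$ of $x$. So both have twins among the first $j(x)$ landmarks. Write
\be g_x-\phi\chi_{x'}=\phi\,(g_{x'}-\chi_{x'})+(g_x-\phi g_{x'}),\qquad\phi=\phi(x,x').\label{split}\ee
For the first term, evaluate at $x$, square, and integrate over $x$ and then $x'$. This gives at most $4\epsilon\mu$.

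The second term has norm at most $5\sqrt\epsilon$, because $\|\chi_x-\phi\chi_{x'}\|^2=1-|\phi|^2\le\epsilon/8$. Apply Gram--Schmidt in $L^2(D)$ to the landmark functions, in order, to get $e_1,\ldots,e_m$. Set $e_i=0$ if landmark $i$ is outside $A$ or adds no new direction. The second term lies in the span of $e_1,\ldots,e_{j(x)}$. So, outside a single null set of $x$,
$$|g_x(x)-\phi g_{x'}(x)|^2\le25\epsilon\sum_{i\le j(x)}|e_i(x)|^2.$$
Integrating over $x'$ multiplies this by at most $\beta(x)\le2L/j(x)$. The double integral is therefore at most $50\epsilon L\sum_i\|e_i\|^2/i$. Since $E\|e_i\|^2\le\mu$, its expectation is at most $C\mu\epsilon L^2$. Adding the contributions gives $E|\hat T-T|^2\le C\mu L^3/m$.
\end{proof}

\section{Telescoping Estimates}\label{tele}
An ensemble is nearly additive in a small random block of examples. A smaller block gives a better approximation but fewer examples for Lemma \ref{twin}. So we use a large block for a rough approximation and smaller blocks for successive corrections.

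Let $J$ be the least positive integer with $qn2^{-J}<16L$. Let $\tau_l=q2^{-l}$ for $1\le l<J$, and let $\tau_J=0$. Give each example an independent tag, uniform on $(0,1)$, and let $V_l$ index the examples with tags below $\tau_l$. Thus $V_1\supseteq\cdots\supseteq V_J=\emptyset$. Call an object \emph{$l$-known} if it is determined by the tags and the examples outside $V_l$.

\begin{lemma}\label{sum}
Let $1\le k<J$ and $M\ge2^k$. For $k\le l\le J$, let
$$u_l(z)=b_l(z)\prod_{j\in V_l}\chi_z(Z_j),$$
where $|b_l|=|\chi|=1$, $\chi$ is $k$-known, and $b_l$ is $l$-known. Let $\Gamma_l$ be $l$-known events with
$$E\,\one_{\Gamma_l}\|u_l-u_{l-1}\|^2\le M2^{-l},\qquad k<l\le J.$$
Let $\Gamma$ be their intersection. Then $T=\int u_J\,dD$ has an estimate with $E\,\one_\Gamma|\hat T-T|^2\le CML^6/n$.
\end{lemma}

\begin{proof}
Set $u_{k-1}=0$ and let $\Gamma_k$ be the sure event, so that the hypothesis also holds for $l=k$. Each $u_l-u_{l-1}$ is an $l$-known function times $\prod_{j\in V_l}\chi_z(Z_j)$. Given the tags and the other examples, the examples in $V_l$ are i.i.d.

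For $l<J$, we have $|V_l|\ge qn2^{-l}/2$ except with probability $n^{-2}$. When this holds, estimate $\int(u_l-u_{l-1})\,dD$ by Lemma \ref{twin}, and otherwise by zero. On $\Gamma_l$, the mean squared error is at most
$$CL^4\frac{M2^{-l}}{n2^{-l}}+Cn^{-2}\le\frac{CML^4}{n}.$$
For $l=J$, use zero, at a cost of $M2^{-J}\le CML/n$. Add the $O(L)$ estimates and apply Minkowski's inequality.
\end{proof}

Next we construct the approximations. Let $p_l=p/(1-\tau_l)$. Let the vector $\bp^l$ have coordinates $p^l_j=0$ on $V_l$ and $p^l_j=p_l$ elsewhere. Write $\sigma_l=\sigma(\bp^l)$. For a starting level $k$ and for $k\le l\le J$, define
\be H_l(z)=G_z(\bp^l)+\sum_{j=1}^n(p-p^l_j)\,\partial_jG_z(\bp^k).\label{lin}\ee
Then $H_J(z)=G_z$. For $j\in V_k$, the derivative equals $d(z,Z_j)$, where $d(z,z')$ is the change in $G_z(\bp^k)$ from adding $z'$ to every bag. The function $d$ is $k$-known, and
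\be H_l(z)=(\text{an $l$-known function of }z)+p\sum_{j\in V_l}d(z,Z_j).\label{additive}\ee

\begin{lem@placeholder}
\end{lem@placeholder}
\begin{lemma}\label{taylor}
There is a constant $C_0$ such that the following hold whenever $K\ge2$, $2^k\ge C_0K$, and $k<J$.
\begin{enumerate}
\item Let $k<l\le J$. Given the examples and $V_l$, if $\sigma_l\ge e^{-K}$, then for every $z$,
$$E\big(H_{l-1}(z)-H_l(z)\big)^2\le CK^2\,2^{-k-l}\sigma_l^2.$$
\item Given the examples, if $\sigma\ge e^{-K}$, then with probability at least $\frac12$ we have $|\sigma_l-\sigma|\le\sigma/2$ for all $k\le l\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the examples and $V_l$. For a bag $A$ that avoids $V_l$, let $f(A)$ be the probability that its classifier is kept and errs on $z$. Expand $f$ in the orthonormal Fourier basis for independent inclusion with probability $p_l$. For $\mathbf r$ vanishing on $V_l$,
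$$G_z(\mathbf r)=\sum_S\hat f(S)\prod_{j\in S}\frac{r_j-p_l}{\sqrt{p_l(1-p_l)}}.$$
Hypercontractivity for biased bits \cite[Chapter 10]{odonnell} states that
$$\sum_S\lambda^{|S|}\hat f(S)^2\le\big(E|f|^{1+1/K}\big)^{2K/(K+1)}\quad\text{for }0\le\lambda\le\min(p_l,1-p_l)/K.$$
Here $p\le p_l\le p/(1-q/2)$, $0\le f\le1$, and $Ef\le\sigma_l$. So with $\lambda=c/K$ and $\sigma_l\ge e^{-K}$,
\be\sum_S\lambda^{|S|}\hat f(S)^2\le e^2\sigma_l^2.\label{hyper}\ee

For $j\notin V_l$, let $x_j$ and $y_j$ be $p^k_j-p_l$ and $p^{l-1}_j-p_l$, each divided by $\sqrt{p_l(1-p_l)}$. The pairs $(x_j,y_j)$ are independent with mean zero, and $Ex_j^2\le C2^{-k}$ and $Ey_j^2\le C2^{-l}$. By Equation \ref{lin},
$$H_{l-1}(z)-H_l(z)=\sum_{S\ne\emptyset}\hat f(S)\Big[\prod_{j\in S}y_j-\sum_{j\in S}y_j\prod_{i\in S\setminus j}x_i\Big].$$
The bracket vanishes when $|S|=1$. Brackets for distinct sets are orthogonal, since each monomial has exactly one mean-zero factor for each index in its set. So the second moment is at most
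$$\sum_{|S|\ge2}\hat f(S)^2(|S|+1)^2(C2^{-l})(C2^{-k})^{|S|-1}.$$
Choose $C_0$ so that $C2^{-k}\le\lambda/2$. Since $(r+1)^22^{2-r}\le9$ for integers $r\ge2$, Inequality \ref{hyper} bounds the sum by $C2^{-k-l}\lambda^{-2}\sigma_l^2$. This is the first claim.

For the second claim, take $l=J$ and let $f(A)$ be the probability of keeping the classifier. The same expansion gives
$$E(\sigma_k-\sigma)^2\le\sum_{S\ne\emptyset}\hat f(S)^2(C2^{-k})^{|S|}\le CK2^{-k}\sigma^2\le\sigma^2/8$$
for large enough $C_0$. The sequence $\sigma_J,\sigma_{J-1},\ldots,\sigma_k$ is a martingale, because $\sigma(\mathbf r)$ is affine in each coordinate. Kolmogorov's maximal inequality completes the proof.
\end{proof}

\section{The Price of Selectivity}\label{select}
\begin{theorem}\label{main}
For every learner and every $0<\sigma_*\le1$, there is an estimate $\hat F$ such that, for every $D$,
$$E\left[\one\{\sigma\ge\sigma_*\}\int_0^1\big(\hat F(t)-F(t)\big)^2dt\right]\le C\left(1+\ln\frac1{\sigma_*}\right)\frac{\ln^7n}{n}.$$
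\end{theorem}

For ordinary bagging, $\sigma=\sigma_*=1$, and this is Inequality \ref{headline}. For a selective ensemble, the price has the same logarithmic form as for Gibbs classifiers \cite{bk}.

\begin{proof}
Let $K=2+\ln(1/\sigma_*)$, so that $\sigma_*\ge2e^{-K}$. For $\Omega\ge1$, let $k(\Omega)$ be the least positive $k$ with $2^k\ge C_0K\Omega$. If $k(1)\ge J$, then $K\ge cn/L$, and $\hat F=0$ suffices. Otherwise let $R=3\sigma_{k(1)}$, or $R=1$ if this is zero. Let $\mathcal E$ be the event that $\sigma\ge\sigma_*$ and $|\sigma_l-\sigma|\le\sigma/2$ for all $k(1)\le l\le J$. On $\mathcal E$ we have $\sigma\le R\le9\sigma/2$.

\emph{One frequency.} Let $|\omega|\ge1$ and
$$T_\omega=\int e^{i\omega G_z/R}D(dz).$$
Set $k=k(|\omega|)$, and suppose $k<J$. Define
$$u_l(z)=e^{i\omega H_l(z)/R},\qquad\chi_z(z')=e^{i\omega p\,d(z,z')/R},\qquad\Gamma_l=\{e^{-K}\le\sigma_l\le R\}.$$
Since $R$ is $k$-known, Equation \ref{additive} shows that these have the form required by Lemma \ref{sum}. Every $\Gamma_l$ contains $\mathcal E$. On $\Gamma_l$ we have $1/R\le1/\sigma_l$, so Lemma \ref{taylor} gives
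$$E\,\one_{\Gamma_l}\|u_l-u_{l-1}\|^2\le C\omega^2K^22^{-k-l}\le CK|\omega|2^{-l}.$$
Lemma \ref{sum}, with $M=CK|\omega|$, yields
\be E\,\one_{\mathcal E}|\hat T_\omega-T_\omega|^2\le CK|\omega|L^6/n.\label{freq}\ee
If $k\ge J$, use $\hat T_\omega=0$. The error is then at most one, and Inequality \ref{freq} still holds. This case includes all $|\omega|>n$.

\emph{All frequencies.} Let $\Phi(t)=D\{z:G_z/R>t\}$. The functions $e^{i\omega t}$, for odd multiples $\omega$ of $\pi$, form an orthonormal basis of $L^2[0,1]$. On $\mathcal E$,
$$\int_0^1\Phi(t)e^{i\omega t}dt=\frac{T_\omega-1}{i\omega}.$$
Define $\hat\Phi$ by substituting $\hat T_\omega$ for $T_\omega$ and taking the real part. By Parseval's identity,
\be E\,\one_{\mathcal E}\int_0^1(\hat\Phi-\Phi)^2\le\sum_{|\omega|\le n}\frac{CKL^6}{|\omega|n}+\sum_{|\omega|>n}\frac1{\omega^2}\le\frac{CKL^7}{n}.\label{parseval}\ee
Since $F(t)=\Phi(t\sigma/R)$, the estimate $\hat F(t)=\hat\Phi(t\sigma/R)$ satisfies the same bound, up to a factor of $9/2$.

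Finally, we can check $\mathcal E$ from the examples and tags. If $\sigma\ge\sigma_*$, redraw the tags until $\mathcal E$ holds. By Lemma \ref{taylor}, each draw succeeds with probability at least $\frac12$, so redrawing at most doubles the bound.
\end{proof}

\section{Any Number of Members}\label{variety}
Now train $B$ members on independent bags, with independent learner randomness, and keep them all. Let $W(z)$ be the number that err on $z$, and let $F_B(t)=D\{z:W(z)/B>t\}$. Since $E\int_0^1|F_B-F|\le1/(2\sqrt B)$, Theorem \ref{main} covers large $B$ on any example space. For smaller $B$, the curve depends on which members were drawn. We can validate that curve too.

\begin{theorem}\label{finite}
Let $\Z$ be finite, and let $\Lambda=\ln(|\Z|+1)$. For every learner and every $B\ge1$, there is an estimate $\hat F_B$, computed from the examples and the members, such that for every $D$,
$$E\int_0^1\big(\hat F_B(t)-F_B(t)\big)^2dt\le\frac{C\Lambda\ln^7n}{n}.$$
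\end{theorem}

Here $\Lambda$ is of the order of the number of bits in one example. Both curves are constant on $B$ equal intervals, so the expected largest squared error over \emph{all} thresholds is at most $B$ times this bound.

Members may change completely when the bags change. However, their correlations change slowly, in the following sense. For a member, let $y(z)=1$ if it errs on $z$ and $y(z)=-1$ otherwise. Add an index $*$ with $y(*)=1$.

\begin{lemma}\label{vectors}
There are $l$-known real unit vectors $w^l_z$, for $1\le l\le J$ and $z\in\Z\cup\{*\}$, with these properties:
\begin{enumerate}
\item $\langle w^l_z,w^l_{z'}\rangle$ is the mean of $y(z)y(z')$ under inclusion probabilities $\bp^l$;
\item $w^l_*=w_*$ does not depend on $l$; and
\item given the examples, $E|w^l_z-w^{l-1}_z|^2\le C\Lambda2^{-l}$ for all $z$ and $l\ge2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{align}.

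\begin{proof}[Proof of Theorem \ref{finite}]
Let $\theta$ be one of the $B$ odd multiples of $\pi/B$ in $(-\pi,\pi]$. We estimate $T_\theta=\int e^{i\theta W}dD$. Let $\Omega=B|\theta|$, $\omega=B\sin\theta$, and $k=k(\Omega)$ with $K=2$. If $k\ge J$, use zero. Otherwise, let $a_l(z)=G_z(\bp^l)$, and define unit vectors
$$\xi^l_z=e^{i\theta/2-ia_l(z)\sin\theta}\left(w_*\cos\tfrac\theta2+iw^l_z\sin\tfrac\theta2\right),\qquad u_l(z)=e^{i\omega H_l(z)}(\xi^l_z)^{\otimes B}.$$
Let $\rho=|w^l_z-w^{l-1}_z|$ and $x=(a_l(z)-a_{l-1}(z))\sin\theta$. Since $\langle w^l_z,w_*\rangle=2a_l(z)-1$, we have $|x|\le|\theta|\rho/2$ and
$$\langle\xi^l_z,\xi^{l-1}_z\rangle=e^{-ix}\left(1+ix-\tfrac12\rho^2\sin^2\tfrac\theta2\right).$$
This number is within $\theta^2\rho^2/4$ of one and has modulus at most one. So the two tensor powers have squared distance at most $B\theta^2\rho^2/2\le\pi\Omega\rho^2/2$. Lemmas \ref{taylor} and \ref{vectors} now give
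$$E\|u_l-u_{l-1}\|^2\le C\Lambda\Omega2^{-l}.$$
By Equation \ref{additive} and Lemma \ref{sum}, we can estimate $\int u_J\,dD$ with mean squared error at most $C\Lambda\Omega L^6/n$.

Project this estimate onto the span of the vectors $u_J(z)$, which cannot increase its error, and write the result as $\sum_zc_zu_J(z)$. Set
$$\hat T_\theta=\sum_zc_ze^{i\theta W(z)}.$$
Each member contributes the factor $e^{i\theta/2}(\cos\frac\theta2+iy(z)\sin\frac\theta2)$ to $e^{i\theta W(z)}$, and the members are independent given the examples. So, given the examples and tags, the random variables $e^{i\theta W(z)}$ have the same inner products as the vectors $u_J(z)$. Thus $\hat T_\theta$ has the same mean squared error as the projected estimate.

Finally,
$$\sum_{r=0}^{B-1}F_B(r/B)e^{i\theta r}=\frac{T_\theta-1}{e^{i\theta}-1},\qquad B|e^{i\theta}-1|\ge\frac{2\Omega}{\pi}.$$
Substitute $\hat T_\theta$, invert the transform, and take real parts. The discrete Parseval identity gives the sums in Inequality \ref{parseval}, with $\Lambda$ in place of $K$.
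\end{proof}

\section{Comparing Estimates}\label{compare}
No estimate can improve Inequality \ref{headline} beyond order $1/n$. For a learner that always returns the same classifier, estimating $F$ amounts to estimating a Bernoulli mean.

Next consider the out-of-bag curve for ordinary bagging with all bags. Its value at $t$ is the fraction of examples for which more than a share $t$ of the bags omitting that example vote wrongly on it.

\begin{proposition}\label{oob}
For $3\le r\le cn^{1/3}$, there are a learner and a distribution for which the out-of-bag curve differs from $F$ by at least $1/(4r)$ on a set of thresholds of expected length at least $c\sqrt{r^3/n}$.
\end{proposition}

With $r=3$, the integrated mean squared error is at least $c/\sqrt n$. With $r$ of order $n^{1/3}$, the error is at least $cn^{-1/3}$ on a constant fraction of thresholds, in expectation.

\begin{proof}
Let the input be uniform on $r$ points, let every label be 1, and let $\kappa=n/r$. The learner predicts 1 at an input exactly when it occurs at least $h=\lceil p\kappa\rceil$ times in the bag. Let $N_x$ count input $x$ among the examples, and let $f(j)=\Pr\{\mathrm{Bin}(j,p)<h\}$. The share of wrong votes at $x$ is $f(N_x)$, and the out-of-bag share is $f(N_x-1)$. For $|j-\kappa|\le3\sqrt\kappa$, Stirling's formula gives
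$$f(j-1)-f(j)=p\Pr\{\mathrm{Bin}(j-1,p)=h-1\}\ge c/\sqrt\kappa.$$

Call $x$ isolated if $|N_x-\kappa|\le2\sqrt\kappa$ and no other input has count $N_x$ or $N_x-1$. Given such an $N_x$, each other count is binomial with variance of order $\kappa$. So $x$ is isolated with probability at least $\frac34-Cr/\sqrt\kappa\ge\frac12$.

For isolated $x$, the out-of-bag curve jumps by at least $1/(2r)$ at $f(N_x-1)$, and $F$ does not jump there. Both curves are constant between consecutive values of $f$. So they differ by at least $1/(4r)$ on one of the two adjacent intervals. Each such interval has length at least $c/\sqrt\kappa$ and is counted at most twice.
\end{proof}

Some exceptional thresholds are unavoidable. The following proof embeds an example of Feldman et al.\ \cite{feldman} in a vote.

\begin{proposition}\label{impossible}
For every $n$, there is a learner such that every estimate of $F(\frac12)$ has mean squared error at least $1/(16e)$ for some $D$.
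\end{proposition}

\begin{proof}
Let inputs have $2^n+1$ bits, and let every label be 1. One unknown bit is always 1, and the others are independent fair coins. If the bag has all $n$ examples, the learner predicts with the first bit that is 1 on all of them. Otherwise it returns a constant classifier chosen by a fair coin. Then $F(\frac12)$ is the error rate of that first bit.

Choose the unknown bit uniformly at random. With probability $(1-2^{-n})^{2^n-1}\ge1/e$, exactly two bits are 1 on all examples. Given such data, $F(\frac12)$ is equally likely to be $0$ or $\frac12$.
\end{proof}

\section{Discussion}\label{discussion}
To validate one deterministic voting classifier, draw its threshold once, uniformly from $[\frac12-\gamma,\frac12+\gamma]$. Applying Inequality \ref{headline} to each label gives mean squared error $O(\ln^7n/(\gamma n))$. No data are withheld from the ensemble: the blocks $V_l$ are used only to compute the estimate.

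The results have limits. They bound mean squared error, so the resulting confidence bounds scale with $1/\sqrt\delta$ rather than $\sqrt{\ln(1/\delta)}$. We have not optimized the logarithms, and the estimates use exact averages over bags, so we do not propose them as practical procedures. Theorem \ref{main} allows selection based on each member's own bag, but not arbitrary selection based on all the data.

We do not know whether the factor $\Lambda$ can be removed from Theorem \ref{finite}. Also, the vote in Proposition \ref{impossible} is decided by an exponentially small margin. It remains open whether the test-set rate holds at the exact majority threshold for ensembles with polynomially many members.

\appendix
\subsection{How to Align Member Correlations}\label{align}
We prove Lemma \ref{vectors}. For positive semidefinite matrices $P,Q$ of trace one, let $S(P)=-\operatorname{tr}P\ln P$ and $S(P\|Q)=\operatorname{tr}P(\ln P-\ln Q)$. The relative entropy $S(P\|Q)$ is jointly convex \cite{lindblad}. Also,
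\be S(P\|Q)\ge\|\sqrt P-\sqrt Q\|_F^2.\label{root}\ee
To see this, apply $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to each pair of eigenvalues, and sum with weights equal to the squared inner products of the eigenvectors.

Fix $l\ge2$, the examples, $V_l$, and a positive probability vector $\pi$ on $\Z\cup\{*\}$. Associate with a member the trace-one matrix with entries $\sqrt{\pi_z\pi_{z'}}\,y(z)y(z')$. Let $P$ and $P'$ be its means under $\bp^l$ and $\bp^{l-1}$. The matrix $P'$ depends on $V_{l-1}\setminus V_l$, which contains each remaining index independently with probability $\alpha=(\tau_{l-1}-\tau_l)/(1-\tau_l)$.

Let $r=2^{l-2}$. Since $r(\tau_{l-1}-\tau_l)\le q/2\le q-\tau_l$, we have $(1-\alpha)^r\ge1-r\alpha\ge p_l$. So we can draw a bag from $\bp^l$ by removing $r$ independent copies $Y_1,\ldots,Y_r$ of $V_{l-1}\setminus V_l$ and then thinning the remainder. Let $P_i$ be the mean matrix given $Y_1,\ldots,Y_i$, with $P_0=P$. Averaging over $Y_1,\ldots,Y_{i-1}$ turns $P_{i-1}$ into $P$ and turns $P_i$ into a copy of $P'$. By joint convexity,
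$$rE\,S(P'\|P)\le\sum_{i=1}^rE\,S(P_i\|P_{i-1})=S(P)-E\,S(P_r)\le\Lambda.$$
Divide column $z$ of $\sqrt P$ and of $\sqrt{P'}$ by $\sqrt{\pi_z}$. This gives families $w_z$ and $w'_z$ with the inner products required at levels $l$ and $l-1$. By Inequality \ref{root},
$$\sum_z\pi_zE|w_z-w'_z|^2\le\Lambda/r.$$

We now remove the dependence on $\pi$. For each of the finitely many values of $V_{l-1}$, the joint Gram matrices with the two required diagonal blocks form a compact convex set. The displayed sum is linear in these matrices and in $\pi$. By continuity and the minimax theorem, one choice of joint Gram matrices gives $E|w_z-w'_z|^2\le\Lambda/r$ for every $z$. This choice uses only examples outside $V_l$.

Choose any family with the required inner products at level 1. Given the family at level $l-1$, choose the family at level $l$ to realize the selected joint Gram matrix, adding dimensions as needed. Then rotate the new family in a plane to take $w^l_*$ to $w^{l-1}_*$. This moves each unit vector by at most the distance between those two vectors, so it multiplies the bound by at most four. This proves the lemma.

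\subsection{Using Other Resampling Schemes}\label{schemes}
Consider an exchangeable scheme whose bags have at most $p'n$ distinct indices, for a fixed $p'<1$, except with exponentially small probability. The bootstrap is such a scheme, and so is a split with a fixed validation fraction. Choose $p'<p<1$. Define a new learner that draws a pattern of multiplicities from the scheme, assigns it to randomly chosen examples in its own bag, and runs the original learner. If its bag is too small, it returns an arbitrary classifier.

Its output can be coupled to agree with a member from the original scheme, except with exponentially small probability. The expected integrated difference between the two error curves is at most that probability. So Inequality \ref{headline} and Theorem \ref{finite} also hold for these schemes, with constants that depend on the scheme.

\end{document}
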